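\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning to Linearize Nonlinear Latent Dynamics\\ from Rich Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial guarantees for continuous control from images typically assume that some encoding of the image has linear dynamics. This assumption fails even for a pendulum. Many physical systems do become linear when the action is transformed along with the state, a construction known as feedback linearization. We show that this transformation can be learned from rich observations alone, without rewards or state labels. The latent system may be unstable, its drift and input gain are unknown and may be discontinuous, and its noise has an arbitrary bounded distribution. Our algorithm does its own exploration. Its sample complexity is logarithmic in the size of the hypothesis class and polynomial in the dimension, the horizon and the size of the workspace. There is one further factor, which measures how much the dynamics change across the scale of the noise. We give simple conditions under which this factor is constant, and we prove that its exponential form cannot be improved.
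\end{abstract}

\section{Introduction}

Linear systems can be identified and controlled with strong guarantees, but a robot with a camera sees nothing that looks linear. State representation learning tries to close this gap by encoding each observation as a short vector with simple dynamics. \citet{frandsen2020} gave this idea a theoretical basis. They train a linear \emph{inverse model}, which predicts actions from encoded observations. They prove that it recovers a hidden subspace with linear dynamics, and that a nonlinear encoder with zero loss yields linear dynamics under a rank condition.

They close with three questions: whether a better architecture can bring the loss to zero, whether exploration can replace a well-spread supply of initial states, and whether more realistic models can be learned. For the pendulum, one of their test problems, the obstacle is the dynamics itself. We show that the loss stays above a positive constant for every encoder.

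Control theory suggests a remedy. A pendulum becomes linear once the controller cancels gravity, and a robot arm becomes linear once the controller also compensates for its inertia. The classical construction needs the state and the dynamics. We ask whether it can be learned when neither is available.

There are two difficulties. First, the learner has no labels. Every candidate encoder reports its own version of what happened, and with noise of unknown distribution the best-fitting version need not be the true one. Second, the learner must use its imperfect controller to collect data. In an unstable system, a rare mistake leads far away, and the resulting data can cause further mistakes.

We solve the first problem by comparing two nearby observations. Random actions applied after one of them can be reweighted so that the final observation has \emph{exactly} the distribution it would have had after the other. The error of any encoder on the final observation then cancels, and so does the noise. We solve the second problem by repeating each run at a sequence of smaller amplitudes. These repetitions connect a distant state to the starting point through nearby pairs, and errors along the connection only add.

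The result is a reduction: an algorithm designed for the linearized system can be run on the unknown nonlinear one with polynomial overhead. To our knowledge, this is the first guarantee polynomial in the dimension for learning a feedback linearization from rich observations. We also show that the overlap used in the comparison step is necessary. Without it, learning takes exponentially many samples in the dimension, even if there is no noise and the input gain is within ten percent of the identity.

Section~\ref{sec:related} discusses related work. Section~\ref{sec:model} introduces the model and states the results informally. Section~\ref{sec:learning} gives the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bound. Proofs are in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{Continuous Control with Rich Observations}
\citet{frandsen2020} and \citet{frandsen2022} extract a hidden subspace with linear dynamics. The closest finite-sample result is RichID \citep{mhammedi2020}. It learns a near-optimal linear quadratic regulator from a class of encoders, assuming stable linear dynamics and Gaussian noise. We allow nonlinear, unstable dynamics and general noise. On the other hand, RichID treats all controllable pairs, handles input costs and uses only regression, so neither result contains the other. \citet{song2024} allow general Lipschitz latent dynamics, with sample complexity exponential in the latent dimension.

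\paragraph{Inverse Models and Identifiability}
Predicting the first action of a trajectory from its endpoints is the multi-step inverse objective of \citet{lamb2023}; see also \citet{efroni2022}. \citet{zhang2024} use controllable canonical forms to prove identifiability of linear and affine nonlinear latent systems, and their model is the closest to ours. \citet{klindt2026} and \citet{zhang2026} prove identifiability for predictive objectives when the latent system is linear and Gaussian. Our concern is the number of samples, exploration, and accuracy under the learned controller.

\paragraph{Linearizing Nonlinear Systems}
Linear embeddings that leave the action unchanged exist only for special systems \citep{shang2026}. Feedback linearization is classical \citep{jakubczyk1987}. When the state or output is observed, unknown dynamics can be cancelled by adaptive control \citep{astrom1973,boffi2021} or by learned transformations \citep{westenbroek2020,kallinikidis2026}.

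\paragraph{Techniques}
Our reweighting is a discrete-time form of coupling by change of measure \citep{arnaudon2006}, used here as a statistical test. The estimator is a minimax moment estimator \citep{dikkala2020} with median-of-means averages \citep{lugosi2019}. Training one controller per time step follows \citet{ross2010} and \citet{mhammedi2020}.

\section{Hidden Feedback Model and State Representation Learning}
\label{sec:model}

\subsection{Hidden Feedback Model}

Actions lie in $\R^l$. The latent state $h=(y^{(1)},\dots,y^{(k)})$ consists of $k$ blocks in $\R^l$, so it has dimension $r=kl$. Define
\[
Ah=(y^{(2)},\dots,y^{(k)},0),\qquad By=(0,\dots,0,y),\qquad Ph=y^{(1)} .
\]
The dynamics are
\begin{equation}
\label{eq:model}
h_{t+1}=Ah_t+B\,m(h_t,u_t)+w_t,\qquad m(h,u)=a(h)+G(h)u .
\end{equation}
The \emph{drift} $a$ and the invertible \emph{gain} $G$ are unknown measurable functions. The noise vectors $w_t\in\R^r$ are i.i.d.\ with an unknown law. The learner sees only a \emph{frame} $x_t\sim q(\cdot\mid h_t)$, drawn independently given the state. The law $q$ is unknown, and an unknown encoder satisfies $\phi(x_t)=h_t$. A reset draws a new state from a fixed initial distribution.

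Equation~\eqref{eq:model} is the normal form of a feedback linearizable system whose chains have equal length and whose input enters affinely. For example, the semi-implicit Euler discretization of a fully actuated mechanical system with inertia $M$ and force $F$ is
\[
y_{t+1}=2y_t-y_{t-1}+M(y_t)^{-1}\bigl(F(y_t,y_t-y_{t-1})+u_t\bigr),
\]
which has $k=2$. This includes the pendulum and the mountain car, with real-valued position and without clipping of speed or force. Every linear system whose $k$-step controllability matrix is square and invertible also has the form \eqref{eq:model} in suitable coordinates.

\subsection{Why an Encoder Is Not Enough}

\citet{frandsen2020} minimize
\begin{equation}
\label{eq:fg}
\frac12\,\E\sum_{i=1}^{\tau}\Bigl\|Q\psi(x_i)-L_i\psi(x_0)-\sum_{j=1}^{i-1}T_ju_{i-1-j}-u_{i-1}\Bigr\|^2
\end{equation}
over an encoder $\psi$ and matrices $Q,L_i,T_j$.

\begin{proposition}
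\label{prop:pendulum}
Consider the pendulum $y_{t+1}=2y_t-y_{t-1}-c\sin y_t+u_t$ with $c\ne0$, any initial distribution, and i.i.d.\ Gaussian actions. For $\tau\ge4$, the infimum of \eqref{eq:fg} over all matrices and all measurable encoders of all dimensions is positive.
\end{proposition}

\subsection{Learning a Linearizing Feedback}

The learner has a finite class $\F$ of hypotheses $f=(\phi_f,a_f,G_f)$, which contains the truth $f_\star=(\phi,a,G)$. Write $m_f(h,u)=a_f(h)+G_f(h)u$. For a frame $x$ we abbreviate $m_f(x,u)=m_f(\phi_f(x),u)$, and similarly for $a_f$ and $G_f$. Symbols without a subscript refer to the truth.

The latent coordinates have no preferred origin or units. We fix them with an \emph{anchor} $x^\circ$, which is a frame drawn from the initial distribution. A \emph{command} $v\in\R^l$ asks for the effect that the action $v$ would have at the anchor. Hypothesis $f$ translates this command into an action at frame $x$ by
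\[
\alpha_f(x,v)=G_f(x)^{-1}\bigl(m_f(x^\circ,v)-a_f(x)\bigr).
\]
Commands have norm at most $V>0$. We think of $V$ as much larger than the noise.

\begin{definition}
A frame $x$ is \emph{$\epsilon$-accurate} for $f$ if $\|m(x,\alpha_f(x,v))-m(x^\circ,v)\|\le\epsilon$ for all $\|v\|\le V$.
\end{definition}

Let $s_t$ be obtained from $h_t$ by applying $y\mapsto G(x^\circ)^{-1}(y-a(x^\circ))$ to every block. Let $w^\circ_t$ be obtained from $w_t$ by applying $G(x^\circ)^{-1}$ to every block. At an $\epsilon$-accurate frame,
\begin{equation}
\label{eq:linear}
s_{t+1}=As_t+B(v_t+e_t)+w_t^\circ,\qquad \|e_t\|\le\|G(x^\circ)^{-1}\|\,\epsilon .
\end{equation}
Thus the state responds linearly to commands. When the noise is centered, the last block tracks the command with essentially the smallest possible variance, even among controllers that know the state and the model.

Commands come from an \emph{agent}, which is any randomized algorithm that we are able to run repeatedly. A \emph{session} starts from a reset and has steps $t=0,\dots,T-1$. At step $t$ the agent has seen the anchor and the frames $x_0,\dots,x_t$, and it either issues a command or resets. The agent may itself be a learning algorithm.

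\begin{theorem*}[informal]
Let $\chi$ measure how much the dynamics change across the scale of the noise, relative to the strength of the exploratory actions. For any agent, $e^{k\chi}\cdot\poly\cdot\log|\F|$ steps of interaction suffice to learn a feedback under which, with high probability, \eqref{eq:linear} holds throughout a session.
\end{theorem*}

\begin{theorem*}[informal]
Already for $k=1$, every algorithm needs $e^{\Omega(\chi)}$ steps.
\end{theorem*}

\section{Learning the Hidden Feedback Model}
\label{sec:learning}

Norms are Euclidean or spectral unless marked otherwise, and $\Pi_b$ is the projection onto the centered ball of radius $b$. The determinant of an affine map is that of its linear part. The letters $c,C$ denote positive absolute constants from now on. The bounds $L\ge1$ and $\Delta>0$ below are known to the learner.

\begin{assumption}[Non-degeneracy]
\label{as:gain}
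For all $f\in\F$ and all $h$, $\|G_f(h)\|\le L$ and $\|G_f(h)^{-1}\|\le L$. The true drift satisfies $\|a(h)\|\le L(1+\|h\|)$.
\end{assumption}

We assume neither stability nor continuity, and the wrong encoders in $\F$ are unrestricted.

\begin{assumption}[Noise Scale]
\label{as:noise}
Almost surely, $\|w_t\|\le\Delta$, and the initial state satisfies $\|h_0\|\le\Delta$ and $\|a(h_0)\|\le\Delta$.
\end{assumption}

Thus $\Delta$ bounds both the noise and how far from rest the system starts. The initial state may be a single point. Unbounded noise can be handled by conditioning, which adds $\Pr(\|w_t\|>\Delta)$ to the failure probability for each step taken.

Exploratory actions are drawn from a symmetric, everywhere positive density $\nu$ with covariance $\sigma^2I$ and $\E_\nu\langle u,z\rangle^4\le9\sigma^4\|z\|^4$. The main example is $N(0,\sigma^2I)$. For $f\in\F$ and $p,\tilde p\in\R^r$, let $S_f^{p\to\tilde p}$ be the affine map defined by
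\[
m_f\bigl(\tilde p,\,S_f^{p\to\tilde p}u\bigr)=m_f(p,u).
\]
It sends an action at $p$ to the action with the same effect at $\tilde p$. Put $R=9k\Delta$.

\begin{assumption}[Local Overlap]
\label{as:overlap}
For all $f\in\F$ and $\|p-\tilde p\|\le R$, the map $S=S_f^{p\to\tilde p}$ satisfies
\[
\E_{u\sim\nu}\Bigl(\frac{\nu(Su)\,|\det S|}{\nu(u)}\Bigr)^2\le e^{\chi}.
\]
\end{assumption}

Hypotheses that violate Assumption~\ref{as:gain} or~\ref{as:overlap} can be discarded without data, so these are really assumptions on the truth. Assumption~\ref{as:overlap} concerns only states at distance $R$. Across the workspace, the dynamics can change by much more. The next lemma makes it concrete.

\begin{lemma}
\label{lem:gauss}
Let $\nu=N(0,\sigma^2I)$. If $Su=Mu+b$ with $\|M-I\|\le1/5$, then the logarithm of the expectation in Assumption~\ref{as:overlap} is at most $4\|b\|^2/\sigma^2+6\|M-I\|_F^2$. If $M=I$, it equals $\|b\|^2/\sigma^2$. In particular, we may take $k\chi\le5$ if, for all $f$ and $\|p-\tilde p\|\le R$,
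\[
\|a_f(p)-a_f(\tilde p)\|\le\frac{\sigma}{L\sqrt k}
\qquad\text{and}\qquad
\|G_f(p)-G_f(\tilde p)\|_F\le\frac1{5L\sqrt k}.
\]
\end{lemma}

Suppose the gain is constant and the drift is a Lipschitz function plus a bounded one. Then a polynomial $\sigma$, independent of $V$ and $T$, gives $k\chi\le5$ at \emph{every} noise level. A Lipschitz gain is allowed as well, provided that it changes little over distance $R$.

\subsection{Exploration}

We learn hypotheses $f_0,\dots,f_{T-1}$ in order. A command $v_t$ at step $t$ is executed as $u_t=\alpha_{f_t}(x_t,v_t)$. A \emph{probe} from a frame consists of $k$ independent actions drawn from $\nu$, together with the resulting frames.

Let $J=\lceil LV/\Delta\rceil+1$ and $\theta_i=(i-1)/(J-1)$. Given $f_0,\dots,f_{t-1}$, a \emph{ladder} for step $t$ is the following experiment.
\begin{enumerate}
\item Reset, and call the first frame $z_0$. Use it as the anchor $x^\circ$. Probe from $z_0$.
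\item Run a session of the agent up to frame $x_t$, and call this frame $z_J$. Probe from $z_J$.
\item For $i=1,\dots,J-1$, start from a reset and repeat the resets and commands of that session, with every command multiplied by $\theta_i$. Call the last frame $z_i$. Probe from $z_i$.
\end{enumerate}
The pairs $(z_i,z_{i-1})$ are the \emph{links} of the ladder. The algorithm collects $n$ independent ladders, fits $f_t$ by one of the two rules below, and moves to step $t+1$. In total it takes at most $Tn(J+1)(T+k+1)$ steps.

\subsection{Learning via Inverse Dynamics}

For a probe $x_0,u_0,\dots,u_{k-1},x_k$, iterating \eqref{eq:model} gives
\begin{equation}
\label{eq:first}
Ph_k=m(h_0,u_0)+\sum_{j=0}^{k-1}PA^{k-1-j}w_j .
\end{equation}
Without noise we can solve for the first action. This suggests choosing $f_t$ to minimize
\begin{equation}
\label{eq:ls}
\sum_{\text{probes}}\bigl\|G_f(x_0)^{-1}\bigl(P\phi_f(x_k)-a_f(x_0)\bigr)-u_0\bigr\|^2 .
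\end{equation}
Compared with \eqref{eq:fg}, this objective predicts the first action instead of the last, and it lets the readout depend on the first frame. The truth has zero loss.

\begin{theorem}
\label{thm:noiseless}
Suppose that Assumptions~\ref{as:gain}--\ref{as:overlap} hold and $w_t=0$. Let $\eta\in(0,1)$ and $n\ge8Te^{k\chi}\eta^{-1}\log(2T|\F|/\eta)$, and let each $f_t$ minimize \eqref{eq:ls}. With probability at least $1-\eta$ over training, a new anchor and a new session, $x_t$ is $0$-accurate for $f_t$ for every $t<T$.
\end{theorem}

\subsection{Handling Noise in the Model}

With noise, the regressor $P\phi(x_k)$ in \eqref{eq:ls} is correlated with the error, so least squares is biased. We replace it by a comparison between the two ends of each link.

Fix a link $(x,\tilde x)$. Denote the probe from $x$ by $x_0=x,u_0,\dots,x_k$, and use tildes for the probe from $\tilde x$. The residuals of a hypothesis $f$ are
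\[
\rho_f=P\phi_f(x_k)-m_f(x,u_0),\qquad \tilde\rho_f=P\phi_f(\tilde x_k)-m_f(\tilde x,\tilde u_0).
\]
A second hypothesis $g$ supplies a test for $f$. Let $d_g=\phi_g(\tilde x)-\phi_g(x)$, and for $j<k$ define
\[
p_j=\phi_g(x_j),\qquad S_j=S_g^{\,p_j\to p_j+A^jd_g},\qquad u_j'=S_ju_j,\qquad
W_g=\prod_{j=0}^{k-1}\frac{\nu(u'_j)\,|\det S_j|}{\nu(u_j)} .
\]
According to $g$, the actions $u'_j$ would have led from $\tilde x$ to the same final state. In particular, $g$ claims that action $u$ at $\tilde x$ has the same effect as action $S_0^{-1}u$ at $x$. The disagreement of $f$ with this claim is the affine function
\[
\delta_{fg}(u)=m_f(\tilde x,u)-m_f(x,S_0^{-1}u).
\]
Let $\beta=k\Delta$ and $\zeta(u)=\Pi_\beta\,\delta_{fg}(u)$. The score of the link is
\begin{equation}
\label{eq:score}
X_{fg}=\one\{\|d_g\|\le R\}\Bigl(W_g\langle\zeta(u_0'),\Pi_{2\beta}\rho_f\rangle-\langle\zeta(\tilde u_0),\Pi_{2\beta}\tilde\rho_f\rangle+\beta^2\one\{\|\tilde\rho_f\|>\beta\}\Bigr).
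\end{equation}
Sum the scores over the links of each ladder. Let $\hat Y(f,g)$ be the median-of-means average of these sums over the $n$ ladders, with $\Theta(\log(2T|\F|/\eta))$ groups. We choose
\begin{equation}
\label{eq:minimax}
f_t\in\arg\min_{f\in\F}\ \max_{g\in\F}\ \hat Y(f,g).
\end{equation}
Our main result is the following.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{as:gain}--\ref{as:overlap} hold. Let $0<\epsilon\le\Delta$ and $\eta\in(0,1)$. There is
\[
n=e^{k\chi}\cdot\poly\bigl(k,T,L,V,\Delta,1/\sigma,1/\epsilon,1/\eta\bigr)\cdot\log(2|\F|)
\]
such that the following holds for every agent when each $f_t$ is chosen by \eqref{eq:minimax}. With probability at least $1-\eta$ over training, a new anchor and a new session, $x_t$ is $\epsilon$-accurate for $f_t$ for every $t<T$.
\end{theorem}

An explicit $n$ is given in \eqref{eq:n}. The dimension $l$ enters only through the norms, $\chi$ and $|\F|$.

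The proof rests on two properties of the score. If $f$ is the truth, its mean is zero for every $g$. If $g$ is the truth, its mean is nonnegative, and on nearby pairs it bounds the clipped disagreement of $f$. Both properties hold for \emph{every} pair of frames. Runs in which an earlier controller failed therefore cannot bias the fit, however far they have strayed. This is why failure probabilities add over time, even for unstable systems.

\subsection{State Representations with Linear Dynamics}

An arbitrarily small amount of added noise turns \eqref{eq:linear} into closeness in total variation. Let $\mathcal L_\lambda$ be the linear system
\[
s_{t+1}=As_t+B(v_t+\lambda\xi_t)+w_t^\circ,
\]
where the $\xi_t\sim N(0,I)$ are independent and hidden from the agent. It has the same anchor, initial distribution and observation law as the true system, expressed in the coordinates $s$.

\begin{corollary}[Reduction to the Linear Case]
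\label{cor:sim}
Suppose that Assumptions~\ref{as:gain}--\ref{as:overlap} hold, and let $\lambda>0$. Any agent can be run on the nonlinear system so that the joint law of the anchor, commands, states and frames is within total variation $\eta$ of its law on $\mathcal L_\lambda$. The cost is as in Theorem~\ref{thm:main}, with $1/\epsilon$ replaced by $l,\lambda,1/\lambda,1/\Delta$ in the polynomial.
\end{corollary}

In particular, we can run an agent that learns the state.

\begin{corollary}[State Recovery]
\label{cor:state}
Suppose in addition that $\E w_t=0$. Let $H\ge k$, $0<\epsilon\le\Delta$ and $\Lambda=8(kL\Delta)^2\sqrt{H/\eta}\,/\epsilon$. With $e^{k\chi}\poly(r,H,L,\Delta,1/\sigma,1/\epsilon,1/\eta,\log|\F|)$ steps one can learn a feedback and an encoder $\hat s$ with the following property. In a new run of $H$ independent $N(0,\Lambda^2I)$ commands, with probability at least $1-\eta$ over training and the run,
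\[
\|\hat s(x_t)-s_t\|\le\epsilon\quad(k\le t\le H),\qquad
\|s_{t+1}-As_t-Bv_t-w^\circ_t\|\le\epsilon\quad(t<H).
\]
\end{corollary}

The error $\epsilon$ can be far below the noise level. Corollary~\ref{cor:state} uses widely spread commands to achieve this, whereas Theorem~\ref{thm:main} holds for all bounded commands.

\section{Lower Bound}
\label{sec:lower}

We prove the lower bound for a task that does not refer to any choice of coordinates. In the \emph{meeting task}, the learner first interacts with the system as it likes. It is then given two new runs from independent initial states, and it may act in both without resetting. It succeeds if the two final states are within $1/l$ of each other. Without noise, a linearizing feedback solves this task by issuing the same commands in both runs.

\begin{theorem}
\label{thm:lower}
Let $l$ be even and $C\le\chi\le l$. In each of the following two settings there is a class $\F$ with $\log|\F|=O(\chi+\log l)$ whose members are noiseless systems with $k=1$ that satisfy Assumptions~\ref{as:gain}--\ref{as:overlap} with $\nu=N(0,I)$, $L=2$ and $\Delta=\sqrt\chi$:
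\begin{enumerate}
\item[(a)] the gain is $I$, and actions must have norm at most $10\sqrt l$;
\item[(b)] the gain satisfies $\|G-I\|\le1/10$, and actions are unrestricted.
\end{enumerate}
In both settings, every algorithm that takes at most $e^{c\chi}$ steps in total fails the meeting task with probability at least $0.4$ on some member of $\F$.
\end{theorem}

Theorem~\ref{thm:noiseless} solves these instances with probability $0.9$ in $O(e^{\chi}\log|\F|)$ steps. It respects the action limit in (a) with overwhelming probability, because a standard Gaussian vector exceeds the limit with probability at most $e^{-40l}$. So for $\chi\ge\log l$ the sample complexity of these classes is $e^{\Theta(\chi)}$. In (a) the actuators are strong enough to cancel the drift, but too weak to learn it efficiently. In (b) no amount of actuator strength helps.

\section{Conclusion and Future Work}

For the pendulum, no architecture brings the linear inverse model to zero loss. Once the action is transformed along with the state, a broad class of nonlinear systems can be made linear from rich observations, with exploration built in. The cost is governed by local overlap.

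Several questions remain. With noise, our estimator solves a minimax problem over the hypothesis class, and we do not know whether regression suffices. Our lower bound does not show that the factor $k$ in the exponent is necessary. The learned feedback depends on time and is trained for a given agent. Finally, the model excludes chains of unequal length, distractors that are correlated over time, and actuators too weak to cancel the drift, such as those in the standard swing-up benchmarks.

\begin{thebibliography}{99}

\bibitem[Arnaudon et~al.(2006)]{arnaudon2006}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bulletin des Sciences Math\'ematiques}, 130, 2006.

\bibitem[{\AA}str\"om and Wittenmark(1973)]{astrom1973}
K.~J. {\AA}str\"om and B.~Wittenmark. On self tuning regulators. \emph{Automatica}, 9, 1973.

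\bibitem[Boffi et~al.(2021)]{boffi2021}
N.~Boffi, S.~Tu, and J.-J. Slotine. Regret bounds for adaptive nonlinear control. In \emph{L4DC}, 2021.

\bibitem[Dikkala et~al.(2020)]{dikkala2020}
N.~Dikkala, G.~Lewis, L.~Mackey, and V.~Syrgkanis. Minimax estimation of conditional moment models. In \emph{NeurIPS}, 2020.

\bibitem[Efroni et~al.(2022)]{efroni2022}
Y.~Efroni, D.~Misra, A.~Krishnamurthy, A.~Agarwal, and J.~Langford. Provably filtering exogenous distractors using multistep inverse dynamics. In \emph{ICLR}, 2022.

\bibitem[Frandsen and Ge(2020)]{frandsen2020}
A.~Frandsen and R.~Ge. Extracting latent state representations with linear dynamics from rich observations. arXiv:2006.16128, 2020.

\bibitem[Frandsen et~al.(2022)]{frandsen2022}
A.~Frandsen, R.~Ge, and H.~Lee. Extracting latent state representations with linear dynamics from rich observations. In \emph{ICML}, PMLR 162:6705--6725, 2022.

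\bibitem[Jakubczyk(1987)]{jakubczyk1987}
B.~Jakubczyk. Feedback linearization of discrete-time systems. \emph{Systems \& Control Letters}, 9, 1987.

\bibitem[Kallinikidis et~al.(2026)]{kallinikidis2026}
P.~Kallinikidis, F.~Yang, D.~Snyder, J.~Seidman, N.~Matni, P.~Perdikaris, and G.~Pappas. Physics-informed learning of feedback-linearizing representations. arXiv:2609.32223, 2026.

\bibitem[Klindt et~al.(2026)]{klindt2026}
D.~Klindt, Y.~LeCun, and R.~Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

\bibitem[Lamb et~al.(2023)]{lamb2023}
A.~Lamb et~al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Li et~al.(2001)]{li2001}
Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.

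\bibitem[Lugosi and Mendelson(2019)]{lugosi2019}
G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Foundations of Computational Mathematics}, 19, 2019.

\bibitem[Mhammedi et~al.(2020)]{mhammedi2020}
Z.~Mhammedi, D.~Foster, M.~Simchowitz, D.~Misra, W.~Sun, A.~Krishnamurthy, A.~Rakhlin, and J.~Langford. Learning the linear quadratic regulator from nonlinear observations. In \emph{NeurIPS}, 2020. arXiv:2010.03799.

\bibitem[Ross and Bagnell(2010)]{ross2010}
S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.

\bibitem[Shang et~al.(2026)]{shang2026}
X.~Shang, M.~Haseli, J.~Cort\'es, and Y.~Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

\bibitem[Song et~al.(2024)]{song2024}
Y.~Song, L.~Wu, D.~Foster, and A.~Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. In \emph{ICML}, 2024.

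\bibitem[Westenbroek et~al.(2020)]{westenbroek2020}
T.~Westenbroek et~al. Feedback linearization for uncertain systems via reinforcement learning. In \emph{ICRA}, 2020.

\bibitem[Zhang and Xie(2024)]{zhang2024}
C.~Zhang and Y.~Xie. Identifiable representation and model learning for latent dynamic systems. arXiv:2410.17882, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
X.~Zhang, Y.~Guan, B.~Zhang, H.~Li, Y.-Q. Zhang, and S.~E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Deferred Proof from Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:pendulum}]
Write $h_t=(y_{t-1},y_t)$ and $u=(u_0,\dots,u_3)$. Given $h_0$, the map $u\mapsto(y_1,\dots,y_4)$ is a diffeomorphism. Hence, given $(h_0,h_4)$, the pair $(y_1,y_2)$ has a positive density on $\R^2$. For $b\in\R^4$, up to a function of $(h_0,h_4)$,
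\[
\langle b,u\rangle=cb_1\sin y_1+cb_2\sin y_2+(b_0-2b_1+b_2)y_1+(b_1-2b_2+b_3)y_2 .
\]
This is constant in $(y_1,y_2)$ only if $b=0$. So $\Sigma=\E\,\mathrm{Cov}(u\mid h_0,h_4)$ is positive definite.

The residual in the term $i=4$ of \eqref{eq:fg} is a function of $(x_0,x_4)$ minus $\langle b,u\rangle$, where $b_3=1$. The frames $(x_0,x_4)$ are independent of $u$ given $(h_0,h_4)$. The objective is therefore at least $b^\top\Sigma b/2\ge\lambda_{\min}(\Sigma)/2$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:learning}}

We call a link $(x,\tilde x)$ \emph{near} if $\|\phi(x)-\phi(\tilde x)\|\le R$. We write $\delta_f=\delta_{ff_\star}$ and
\[
D_f(x,\tilde x)=\bigl(\E_{u\sim\nu}\|\delta_f(u)\|^2\bigr)^{1/2}.
\]

\subsection{Gaussian Overlap}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\mu_i$ be the singular values of $M$, and let $b_i$ be the coordinates of $b$ in the left singular basis. A Gaussian integral shows that the expectation equals
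\[
\prod_i\frac{\mu_i^2}{\sqrt{2\mu_i^2-1}}\exp\Bigl(\frac{b_i^2}{\sigma^2(2\mu_i^2-1)}\Bigr).
\]
For $\mu\in[0.8,1.2]$ we have $2\mu^2-1\ge1/4$ and
\[
\log\frac{\mu^2}{\sqrt{2\mu^2-1}}=\frac12\log\Bigl(1+\frac{(\mu^2-1)^2}{2\mu^2-1}\Bigr)\le6(\mu-1)^2 .
\]
Since $\sum_i(\mu_i-1)^2\le\|M-I\|_F^2$, the first two claims follow. For the last claim, use $b=G_f(\tilde p)^{-1}(a_f(p)-a_f(\tilde p))$ and $M-I=G_f(\tilde p)^{-1}(G_f(p)-G_f(\tilde p))$.
\end{proof}

\subsection{Comparing Two Frames}

In this subsection the frames $x,\tilde x$ are fixed, and expectations are over the two probes. Given all the frames $z_0,\dots,z_J$ of a ladder, its probes use independent fresh randomness. The results therefore apply conditionally to each link.

\begin{lemma}
\label{lem:couple}
Suppose $\|d_g\|\le R$. Then $\E W_g=1$ and $\E W_g^2\le e^{k\chi}$. Let $\mathbb Q_g$ be the law of the probe from $x$ reweighted by $W_g$.
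\begin{enumerate}
\item[(i)] If $f=f_\star$, then $(u_0',\rho_f)$ under $\mathbb Q_g$ has the law of $(\tilde u_0,\tilde\rho_f)$.
\item[(ii)] If $g=f_\star$, then $(u_0',\rho_f)$ under $\mathbb Q_g$ has the law of $(\tilde u_0,\ \tilde\rho_f+\delta_f(\tilde u_0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $S_j$ is determined before $u_j$ is drawn, and $\|A^jd_g\|\le R$. Given the past, the $j$-th factor of $W_g$ therefore has mean $1$ and second moment at most $e^\chi$. Iterated conditioning gives the two moment bounds.

Under $\mathbb Q_g$, the conditional density of $u_j$ given the past is $\nu(S_ju)|\det S_j|$. So $u_j'$ has conditional law $\nu$. The conditional laws of the noise and the frames are unchanged. Hence under $\mathbb Q_g$ the variables $u'_0,w_0,\dots,u'_{k-1},w_{k-1}$ are independent, each $u_j'$ has law $\nu$, and each $w_j$ has its original law. This holds whether or not $g$ is correct.

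By \eqref{eq:first}, $\rho_{f_\star}=\sum_jPA^{k-1-j}w_j$, and the same formula holds for the other probe. This proves (i).

For (ii), let $h_j$ be the states of the probe from $x$, and put $h_j'=h_j+A^jd_{f_\star}$. Then $h_0'=\phi(\tilde x)$. The definition of $S_j$ gives $m(h'_j,u'_j)=m(h_j,u_j)$, so
\[
h'_{j+1}=Ah'_j+B\,m(h'_j,u'_j)+w_j .
\]
Thus under $\mathbb Q_{f_\star}$ the sequence $(h'_j,u'_j)$ has the law of the states and actions of a probe from $\tilde x$. Since $A^k=0$, we have $h_k'=h_k$. It follows that $(u_0',x_k)$ has the law of $(\tilde u_0,\tilde x_k)$. Finally,
\[
\rho_f=\bigl[P\phi_f(x_k)-m_f(\tilde x,u'_0)\bigr]+\delta_f(u_0').\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:score}
For all frames $x,\tilde x$, all $f,g\in\F$ and all $0<\tau\le\beta$,
\[
\E X_{fg}^2\le25\beta^4e^{k\chi},\qquad \E X_{f_\star g}=0,\qquad
\E X_{ff_\star}\ge\frac{\tau^2}{72}\,\one\{\text{the link is near and }D_f>\tau\}.
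\]
\end{lemma}

\begin{proof}
If $\|d_g\|>R$, the score is zero. Otherwise $|X_{fg}|\le\beta^2(2W_g+3)$, which gives the first bound. For $f=f_\star$, the first two terms of \eqref{eq:score} cancel in expectation by Lemma~\ref{lem:couple}(i). The third vanishes because $\|\tilde\rho_{f_\star}\|\le k\Delta=\beta$.

Now let $g=f_\star$ and suppose that the link is near. Write $\zeta$ and $\delta$ for the values of $\zeta$ and $\delta_f$ at $\tilde u_0$. By Lemma~\ref{lem:couple}(ii),
\[
\E X_{ff_\star}=\E\Bigl[\bigl\langle\zeta,\ \Pi_{2\beta}(\tilde\rho_f+\delta)-\Pi_{2\beta}\tilde\rho_f\bigr\rangle+\beta^2\one\{\|\tilde\rho_f\|>\beta\}\Bigr].
\]
Projection onto a convex set is monotone, so $b\mapsto\langle\zeta,\Pi_{2\beta}(\tilde\rho_f+b\zeta)\rangle$ is nondecreasing. Also $\delta=b\zeta$ for some $b\ge1$. The inner product in the display is therefore nonnegative. If $\|\tilde\rho_f\|\le\beta$, then both $\tilde\rho_f$ and $\tilde\rho_f+\zeta$ lie in the ball of radius $2\beta$, and the inner product is at least $\|\zeta\|^2$. Otherwise the last term is at least $\|\zeta\|^2$. Hence $\E X_{ff_\star}\ge\E\|\zeta\|^2$.

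Each coordinate of $\delta$ is an affine function of $\tilde u_0$. The assumptions on $\nu$ and Minkowski's inequality give $\E\|\delta\|^4\le9D_f^4$. By the Paley--Zygmund inequality, $\|\delta\|^2\ge D_f^2/2$ with probability at least $1/36$. If $D_f>\tau$, this event implies $\|\zeta\|^2\ge\tau^2/2$.
\end{proof}

\subsection{From Nearby Frames to the Whole Session}

For $0\le\epsilon\le\Delta$, define
\[
U=L\bigl(\Delta+LV+L(1+kLV+4k\Delta)\bigr),\qquad \tau=\frac{\epsilon}{L^2J(1+U/\sigma)} .
\]
Note that $\tau\le\beta$.

\begin{lemma}
\label{lem:ladder}
Fix $f_0,\dots,f_{T-1}$. Let $\pi_t$ be the probability that a new ladder for step $t$ has a near link with $D_{f_t}>\tau$. With probability at least $1-\sum_t\pi_t$ over a new anchor and session, $x_t$ is $\epsilon$-accurate for $f_t$ for all $t<T$.
\end{lemma}

\begin{proof}
For the analysis, generate the anchor, the full session, and its $J-1$ scaled repetitions, without probes. Let $z_0$ be the anchor, and let $z_1,\dots,z_J$ be the frames of these runs at step $t$. They depend only on the steps before $t$, so they have the same joint law as the frames of a ladder for step $t$.

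Let $E_t$ be the event that, in all $J$ runs, the frame at each step $j<t$ is $\epsilon$-accurate for $f_j$. The event $E_0$ is certain. It suffices to show that $\Pr(E_t\setminus E_{t+1})\le\pi_t$.

\emph{On $E_t$, every link is near.} Let $j$ be the number of commands since the latest reset, which is the same in all runs. Put
\[
\bar h=\sum_{b<\min(j,k)}A^bB\,G(x^\circ)\,v_{t-1-b}.
\]
Then $\|\bar h\|\le kLV\le(J-1)k\Delta$. In run $i$, at each earlier command step, the value of $m$ was within $\epsilon$ of $a(x^\circ)+\theta_iG(x^\circ)v$, where $v$ is the agent's command at that step. Unrolling \eqref{eq:model} and using $A^k=0$ gives
\[
\|\phi(z_i)-\theta_i\bar h\|\le\Delta+k(\Delta+\epsilon+\Delta)\le4k\Delta .
\]
Adjacent runs are therefore within $8k\Delta+k\Delta=R$ of each other. Since $\theta_1=0$ and $\|\phi(z_0)\|\le\Delta$, the first link is also near. Moreover, $\|\phi(z_i)\|\le kLV+4k\Delta$ for all $i$.

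\emph{If in addition every link has $D_{f_t}\le\tau$, then $E_{t+1}$ holds.} Write $f=f_t$. For a frame $z$, define the affine map $\Gamma_z$ by
\[
\Gamma_z(m(z,u))=m_f(z,u)\quad\text{for all }u .
\]
Its linear part is $G_f(z)G(z)^{-1}$, whose inverse has norm at most $L^2$. Fix $\|v\|\le V$ and let $y^\star=m(z_0,v)$, so that $\|y^\star\|\le\Delta+LV$.

Consider the link $(z_i,z_{i-1})$, and let $u$ solve $m(z_{i-1},u)=y^\star$. Assumption~\ref{as:gain} gives $\|u\|\le U$. The definition of $\delta_f$ gives
\[
\Gamma_{z_{i-1}}(y^\star)-\Gamma_{z_i}(y^\star)=\delta_f(u).
\]
If $\delta_f(u)=Mu+b$, then $D_f^2=\|b\|^2+\sigma^2\|M\|_F^2$. Hence $\|\delta_f(u)\|\le(1+U/\sigma)\tau$. Summing over links,
\[
\|\Gamma_{z_0}(y^\star)-\Gamma_{z_i}(y^\star)\|\le J(1+U/\sigma)\tau=\epsilon/L^2\qquad\text{for all }i .
\]
Let $y=m(z_i,\alpha_f(z_i,v))$. By the definition of $\alpha_f$, we have $\Gamma_{z_i}(y)=m_f(z_0,v)=\Gamma_{z_0}(y^\star)$. Thus $\|\Gamma_{z_i}(y)-\Gamma_{z_i}(y^\star)\|\le\epsilon/L^2$, and so $\|y-y^\star\|\le\epsilon$. Every $z_i$ is therefore $\epsilon$-accurate.
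\end{proof}

\subsection{Finite Sample Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Condition on $f_0,\dots,f_{t-1}$. The truth has zero loss, so $f_t$ has zero residual on every training probe. Let $\gamma=\log(2T|\F|/\eta)/n$. A union bound over $\F$ shows that, except with probability $\eta/(2T)$, a new ladder contains a probe with nonzero $f_t$-residual with probability at most $\gamma$.

Let $p$ be the conditional probability of such a probe, given the frames of the ladder. Suppose that some near link has $D_{f_t}>0$. A nonzero affine function is nonzero $\nu$-almost everywhere. So, almost surely, $\tilde\rho_{f_t}$ and $\tilde\rho_{f_t}+\delta_{f_t}(\tilde u_0)$ are not both zero. By Lemma~\ref{lem:couple}(ii) and the Cauchy--Schwarz inequality,
\[
1\le\Pr(\tilde\rho_{f_t}\ne0)+\E\bigl[W_{f_\star}\one\{\rho_{f_t}\ne0\}\bigr]\le p+e^{k\chi/2}\sqrt p\le2e^{k\chi/2}\sqrt p .
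\]
Thus $p\ge e^{-k\chi}/4$ whenever such a link exists. Take $\epsilon=\tau=0$. Markov's inequality gives $\pi_t\le4e^{k\chi}\gamma\le\eta/(2T)$. A union bound over $t$ and Lemma~\ref{lem:ladder} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following standard fact \citep{lugosi2019}. Let $p\le1/2$, and consider $n\ge C\log(1/p)$ i.i.d.\ variables with variance at most $b^2$. With probability at least $1-p$, their median-of-means average with $\Theta(\log(1/p))$ groups is within $Cb\sqrt{\log(1/p)/n}$ of their mean.

Condition on $f_0,\dots,f_{t-1}$, and let $Y(f,g)$ be the expected sum of the scores in a ladder. By Lemma~\ref{lem:score}, this sum has second moment at most $25J^2\beta^4e^{k\chi}$. Except with probability $\eta/(2T)$, all pairs $(f,g)$ therefore satisfy
\[
|\hat Y(f,g)-Y(f,g)|\le\gamma:=CJ\beta^2e^{k\chi/2}\sqrt{\frac{\log(2T|\F|/\eta)}{n}} .
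\]
Since $Y(f_\star,g)=0$ for every $g$,
\[
Y(f_t,f_\star)\le\max_g\hat Y(f_t,g)+\gamma\le\max_g\hat Y(f_\star,g)+\gamma\le2\gamma .
\]
The last bound of Lemma~\ref{lem:score} gives $Y(f_t,f_\star)\ge\tau^2\pi_t/72$. Hence $\pi_t\le144\gamma/\tau^2$. This is at most $\eta/(2T)$ once
\begin{equation}
\label{eq:n}
n\ \ge\ C\,e^{k\chi}\,\frac{J^2T^2}{\eta^2}\Bigl(\frac{\beta}{\tau}\Bigr)^4\log\frac{2T|\F|}{\eta}.
\end{equation}
As $1/\Delta\le1/\epsilon$, this bound has the stated form. A union bound over $t$ and Lemma~\ref{lem:ladder} finish the proof.
\end{proof}

\subsection{State Representations}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Let $V'=V+2\lambda\sqrt{lT/\eta}$. Replace each command $v_t$ by $\Pi_{V'}(v_t+\lambda\xi_t)$. By Markov's inequality, the projection is active with probability at most $\eta/(4T)$ at each step. Apply Theorem~\ref{thm:main} to this modified agent, with command bound $V'$, failure probability $\eta/2$, and $\epsilon=\min\{\Delta,\ c\lambda\eta/(LT)\}$.

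If command $v$ is executed at $x_t$, then exactly $s_{t+1}=As_t+BK_t(v)+w^\circ_t$, where
\[
K_t(v)=G(x^\circ)^{-1}\bigl(m(x_t,\alpha_{f_t}(x_t,v))-a(x^\circ)\bigr).
\]
The map $K_t$ is affine. At an $\epsilon$-accurate frame it is within $L\epsilon$ of the identity on the ball of radius $V'$. Its linear part $I+M$ then satisfies $\|M\|_F\le\sqrt l\,L\epsilon/V'\le L\epsilon/\lambda$.

Given the past and $v_t$, the vector $K_t(v_t+\lambda\xi_t)$ is Gaussian, with mean within $L\epsilon$ of $v_t$ and covariance $\lambda^2(I+M)(I+M)^\top$. By Pinsker's inequality, its law is within total variation $CL\epsilon/\lambda\le\eta/(4T)$ of $N(v_t,\lambda^2I)$. Couple the two systems step by step, using the same noise and frames while their states agree. The coupling fails with probability at most $\eta/2+\eta/4+\eta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:state}]
We first describe an agent for $\mathcal L_\lambda$, conditionally on the anchor. Put $\kappa=kL\Delta$. Under independent $N(0,\Lambda^2I)$ commands, for every $t\ge k$,
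\[
s_t=\bar v+\lambda\bar\xi+\omega .
\]
Here $\bar v$ and $\bar\xi$ list the last $k$ commands and perturbations, and $\omega=\sum_{j<k}A^jw^\circ_{t-1-j}$. The three terms are independent, $\E\omega=0$, and $\|\omega\|\le\kappa$. Their joint law does not depend on $t$, so we drop the index.

The Gaussian channel bound gives $I(\omega;s)\le\kappa^2/(2\Lambda^2)$ for the mutual information. The norm of $\E[\omega\mid s]$ is at most $2\kappa$ times the total variation distance between the conditional and unconditional laws of $\omega$. Pinsker's inequality therefore gives
\begin{equation}
\label{eq:posterior}
\E\,\bigl\|\E[\omega\mid s]\bigr\|^2\le\kappa^4/\Lambda^2 .
\end{equation}

Each $f$ defines a candidate encoder, obtained by applying $y\mapsto G_f(x^\circ)^{-1}(y-a_f(x^\circ))$ to the blocks of $\phi_f(x)$. The candidate of $f_\star$ equals $s$. The agent collects independent runs of length $k$ and selects a candidate by least squares against $\bar v$, after projecting candidates and labels onto a large ball. Let $\hat s$ be the selected projected candidate. By Hoeffding's inequality and Gaussian tail bounds, a polynomial radius and polynomially many runs ensure that, with probability at least $1-\eta/8$,
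\[
\E\|\hat s(x)-\bar v\|^2\le\E\|s-\bar v\|^2+\kappa^4/\Lambda^2 .
\]
Let $e=\hat s(x)-s$ and $\bar e=(\E\|e\|^2)^{1/2}$. The frame is independent of $\omega$ given $s$, so $\E\langle e,\omega\rangle=\E\langle e,\E[\omega\mid s]\rangle$. Expanding the last display and using \eqref{eq:posterior},
\[
\bar e^{\,2}\le2\bar e\,\bigl(\kappa^2/\Lambda+\lambda\sqrt r\bigr)+\kappa^4/\Lambda^2 .
\]
Take $\lambda=\kappa^2/(2\Lambda\sqrt r)$. Then $\bar e\le4\kappa^2/\Lambda=\frac\epsilon2\sqrt{\eta/H}$.

The agent ends with a new run of length $H$. By Markov's inequality, the first conclusion fails in this run with probability at most $\eta/4$. The error in the second conclusion is $\lambda\|\xi_t\|$, and it exceeds $\epsilon$ at some step with probability at most $H\lambda^2l/\epsilon^2\le\eta/8$. For a polynomial $V$, projecting all commands onto the ball of radius $V$ changes the session with probability at most $\eta/8$. Corollary~\ref{cor:sim}, with total variation $\eta/4$, transfers both conclusions to the nonlinear system.
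\end{proof}

\section{Deferred Proof from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each system is specified by an invertible affine map $\gamma$ on $\R^l$ and a set $\Omega$ with $0\notin\Omega$ and $\gamma(0)\in\Omega$. Its dynamics and frames are
\[
m(y,u)=\begin{cases}u,&y\notin\Omega,\\ \gamma(u),&y\in\Omega,\end{cases}
\qquad\qquad
x=\begin{cases}(0,y),&y\notin\Omega,\\ (1,\gamma^{-1}(y)),&y\in\Omega.\end{cases}
\]
The encoder sends $(0,z)$ to $z$ and $(1,z)$ to $\gamma(z)$. The initial state is $0$ or $\gamma(0)$ with equal probability, so the initial frame is $(b,0)$ for a fair bit $b$.

We construct a random $(\gamma,\Omega)$ and a set of \emph{typical} actions with two properties.
\begin{enumerate}
\item[(P1)] If $u,u'$ are typical, then $u\notin\Omega$, $\gamma(u')\in\Omega$, and $\|u-\gamma(u')\|>1/l$.
\item[(P2)] Every fixed allowed action is atypical with probability at most $p=4e^{-c_0\chi}$, for an absolute constant $c_0>0$.
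\end{enumerate}
For (P2) we use concentration on the sphere: a $1$-Lipschitz function of a uniform unit vector in $\R^l$ deviates from its mean by more than $b$ with probability at most $2e^{-clb^2}$.

\emph{Setting (a).} Let $e$ be a uniform unit vector. Put $\gamma(u)=u+\sqrt\chi\,e$ and $\Omega=\{y:\langle y,e\rangle>\sqrt\chi/2\}$. Call $u$ typical if $|\langle u,e\rangle|\le\sqrt\chi/4$. Then (P1) is immediate, and (P2) follows from $\|u\|\le10\sqrt l$.

\emph{Setting (b).} Let $Z$ be a uniformly random symmetric orthogonal matrix of trace zero, and let $e$ be a uniform unit vector with $Ze=e$. Let $\theta=\frac1{10}\sqrt{\chi/l}$, so that $1/l\le\theta\le1/10$. Put
\[
\gamma(u)=e+(I+\theta Z)u,\qquad Q(y)=y^\top(Z-\theta I)y,\qquad\Omega=\{y:Q(y)>0\}.
\]
Call $u$ typical if $|u^\top Zu|\le\theta\|u\|^2/2$ and $|\langle u,e\rangle|\le\theta\|u\|/2$. These conditions are invariant under scaling, and $l\theta^2=\chi/100$. So (P2) holds for every $u$.

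For typical $u$ we have $Q(u)\le-\theta\|u\|^2/2$. Using $Z^2=I$, we also have
\begin{align*}
Q(\gamma(u))&=1-\theta+2(1-\theta^2)\langle e,u\rangle+(1-\theta^2)\,u^\top(Z+\theta I)u\\
&\ge0.9-\theta\|u\|+0.49\,\theta\|u\|^2\ \ge\ 0.8 .
\end{align*}
On the other hand, if $u$ is typical and $\|y-u\|\le1/l$, then
\[
Q(y)\le-\frac\theta2\|u\|^2+\frac{2.2\|u\|}{l}+\frac{1.1}{l^2}\le\frac{2.42}{\theta l^2}+\frac{1.1}{l^2}\le\frac4l<0.8 .
\]
This proves (P1).

\emph{The assumptions.} Assumptions~\ref{as:gain} and~\ref{as:noise} hold in both settings with $L=2$ and $\Delta=\sqrt\chi$. Every map $S^{p\to\tilde p}$ is the identity, $\gamma$ or $\gamma^{-1}$. By Lemma~\ref{lem:gauss}, the logarithm of the expectation in Assumption~\ref{as:overlap} is at most $\chi$ in (a), and at most $4+8\theta^2l\le\chi$ in (b).

\emph{A finite class.} For fixed $u$, the parameters $e$ or $(e,Z)$ for which $u$ is atypical form a union of at most four half-spaces. This family of sets has VC dimension $O(l^2)$. We use the relative form of the VC inequality \citep{li2001}: for a family of VC dimension $d$ and $p\le1/2$, with positive probability, a sample of size $Cd\,p^{-1}\log(1/p)$ gives frequency at most $4p$ to every set of probability at most $p$. Let $\F$ be such a sample. Then $\log|\F|=O(\chi+\log l)$, and every allowed action is atypical for at most a $4p$ fraction of the sample.

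\emph{The learner.} Draw the true system uniformly from the sample. By (P1), a typical action $u$ at a frame with bit $b$ leads to the frame $(b,u)$. Consider a reference environment in which every action has this effect. There, the learner's actions are independent of the true system. If it takes at most $N$ steps, then all of its actions are typical with probability at least $1-4pN$. On this event, its interaction with the true system is identical to its interaction with the reference environment.

With probability $1/2$, the two runs of the meeting task start with different bits. If all actions are typical, their final states are then $u$ and $\gamma(u')$ for typical $u,u'$. This includes runs with no actions, since $0$ is typical. By (P1) the learner fails. Its failure probability is thus at least $1/2-4pN$, which is at least $0.4$ when $N\le e^{c_0\chi/2}$ and $\chi\ge C$. Some member of $\F$ attains at least this average.
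\end{proof}

\end{document}
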